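# Independent Component Analysis from One-Bit and Other Non-Invertible Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider independent component analysis (ICA) when every sensor destroys information. A vector $s\in\mathbb R^n$ of independent sources is mixed into $z=As$, and each $z_i$ passes through its own unknown channel, which may quantize, saturate or add noise. The theory of post-nonlinear ICA proceeds by inverting the channels, so it does not cover this model. Even for $x=\mathrm{sign}(As)$, it has been unclear whether non-Gaussianity determines the mixing matrix.

We answer this question for well-conditioned, incoherent mixing matrices. For arbitrary memoryless channels with nonzero linear gain, we recover the gain-weighted mixing directions in polynomial time, with mean squared error vanishing polynomially in $n$. For one-bit sensors with unknown thresholds and sources of zero skewness, we recover $A$ to Frobenius error $n^{-k}$ in time $n^{O(k)}$, for every fixed $k$. Finally, we prove that exact identification from signs is impossible. Thus one-bit observations leave an ambiguity that is nonzero, but smaller than every inverse polynomial.

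## 1 Introduction

### 1.1 Setup

In ICA, one observes independent copies of $z=As$, where $A\in\mathbb R^{m\times n}$ is unknown and $s$ has independent non-Gaussian coordinates. The columns of $A$ are identifiable up to order and scale [1], and they can be learned in polynomial time [2, 3].

Real sensors are seldom linear. The *post-nonlinear* model [4] therefore replaces $z_i$ by $g_i(z_i)$, for an unknown invertible link $g_i$. Invertibility is a serious restriction, since it excludes quantization, clipping, rectification and sensor noise. We remove it and study
$$x_i\sim P_i(\,\cdot\mid z_i),\qquad z=As,\qquad i=1,\dots,m, \tag{1.1}$$
where the channels $P_i$ and the source laws are unknown. The extreme case is one bit per sensor:
$$x_i=\mathrm{sign}(z_i-t_i). \tag{1.2}$$

Here $z$ cannot be reconstructed. Moreover, the law of $x$ consists of finitely many numbers, while the unknown source laws are infinite-dimensional. Hyttinen, Barin-Pacela and Hyvärinen [8] base binary ICA on non-stationarity, on the grounds that binarization essentially destroys non-Gaussianity. We ask whether non-Gaussianity alone suffices to learn $A$ from i.i.d. samples, and whether it does so efficiently.

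### 1.2 Our Contributions

We assume that $A$ is well conditioned, and that its entries and the correlations between its rows are at most $\mu=n^{-\alpha}$ for a fixed $\alpha>0$. Square matrices are allowed. The source densities need not be smooth.

1. **Unknown channels.** The algorithm TreePrune recovers the directions of the columns of $DA$ with mean squared error $O(\mu)$, where $D$ is the diagonal matrix of sensor gains. The channels may be random, discontinuous, non-monotone and different from one another.

2. **Threshold channels.** For (1.2) with unknown thresholds and sources of zero skewness, *Iterative Cumulant Correction* (ICC) recovers all of $A$ to any inverse-polynomial accuracy. The result extends to unknown monotone links, invertible or not.

3. **Exact identification fails.** For almost every orthogonal $A$ and suitable sources, every matrix in a neighborhood of $A$ can produce exactly the same law of signs.

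To our knowledge, these are the first recovery guarantees for (1.1) or (1.2) from i.i.d. samples with unknown continuous source laws. Table 1 compares them with earlier work.

**Table 1.** Guarantees for ICA from distorted observations.

| Method | Channels | Structure used | Guarantee |
|---|---|---|---|
| [4, 5] | invertible | independence | identifiability |
| [7] | invertible | $m>n$ | bound for a nonconvex global optimum |
| [8] | binary, known | non-stationarity | empirical identifiability |
| TreePrune | arbitrary, nonzero gain | non-Gaussianity | mean squared error $O(\mu)$, time $n^{O(1)}$ |
| ICC | one-bit or monotone | non-Gaussianity, zero skewness | error $n^{-k}$, time $n^{O(k)}$ |

### 1.3 Techniques

We expand the cumulants of distinct sensors as sums over connected diagrams, using classical Edgeworth and cumulant calculus [14]. In the leading term, each channel acts through its linear gain, as in estimation with unknown links [12].

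The fourth cumulant turns out to be a superposition of two structures. One is the usual ICA tensor. The other consists of tree diagrams created by the nonlinearities, and our bounds on the two have the same order. We prove that the structures are incoherent. We can then fit the tree component while ignoring the ICA component, and charge the error to incoherence. Soltani and Hegde [13] use this device to demix two sparse vectors under an unknown link.

For higher accuracy, we subtract the remaining diagrams using current parameter estimates. These diagrams involve source cumulants of every order. An error at a low order affects higher orders by a bounded factor, while an error at a high order affects lower orders only through powers of $\mu$. Geometric weights turn this into a contraction from any admissible starting point. Unobservable tensor entries are imputed from the current fit, as in heteroskedastic PCA [15].

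Both algorithms must decompose a tensor whose Frobenius error far exceeds the size of one component. We generate candidates by the random contractions of Ma, Shi and Steurer [16], after the spectral clipping of Schramm and Steurer [17]. We add refinement and selection steps that make the total error linear in the Frobenius error.

### 1.4 Organization

Section 2 reviews related work and Section 3 states the model. Section 4 presents the algorithms and theorems, which are proved in Section 5. Section 6 lists what remains open.

## 2 Applications and Related Work

Model (1.1) describes arrays with coarse analog-to-digital converters, thresholded neural activity, and binary responses driven by continuous latent traits.

Taleb and Jutten [4] introduced post-nonlinear ICA, and Achard and Jutten [5] studied its identifiability. Ziehe et al. [6] approximately invert the links by making each marginal Gaussian. Lyu and Fu [7] remove invertible links using the null space of $A^T$, which requires more sensors than sources. Recent finite-sample theory for nonlinear ICA [11] assumes an invertible mixing map and auxiliary variables.

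For binary data, Lee and Sompolinsky [9] threshold a Gaussian latent vector, in which case only $AA^T$ can be recovered. Hyttinen et al. [8] use Gaussian sources whose parameters change between segments. They prove non-identifiability with few sensors and report empirical identifiability with more. Arora et al. [10] learn noisy-or networks by decomposing a tensor with systematic error. Their hidden variables are binary and their channel is known.

## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The entrywise $d$-th power of $U$ is $U^{\circ d}$. For a symmetric tensor $T$, the contractions with one or two vectors are $T(y)$ and $T(y,y')$. The operator $\mathrm{Sym}$ averages over permutations of the modes. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\mathrm{He}_d$ is the monic Hermite polynomial of degree $d$.

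Fix known constants $K\ge2$ and $\alpha\in(0,1/2)$, and put $\mu=n^{-\alpha}$. Constants $c,C$ may depend on $K$, $\alpha$ and any fixed order or accuracy exponent, but never on $n$. Unless stated otherwise, $n$ is sufficiently large in terms of these quantities. We count arithmetic operations and treat convex programs and eigenvector computations as exact. Each is used only through inequalities that tolerate exponentially small errors.

**Assumption 3.1 (Sources).** The $s_r$ are independent, with mean zero, variance one and densities bounded by $K$. Also, $\mathbb Ee^{|s_r|/K}\le2$ and $|\kappa_{4,r}|\ge1/K$, where $\kappa_{q,r}$ is the $q$-th cumulant of $s_r$.

**Assumption 3.2 (Mixing).** The matrix $A=[a_1,\dots,a_n]$ has unit rows and $n$ singular values in $[1/K,K]$. All entries of $A$ and of $R=AA^T-I$ have magnitude at most $\mu$.

It follows that $n\le m\le K^2n$ and that the rows of $R$ have norm at most $K^2$. Hadamard and DCT matrices qualify. So, with high probability, do Haar orthogonal matrices and row-normalized $2n\times n$ Gaussian matrices.

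**Assumption 3.3 (Channels).** Given $z$, the outputs $x_i\in[-1,1]$ are independent, and the law of $x_i$ depends only on $z_i$. Put
$$g_i(y)=\mathbb E[x_i\mid z_i=y],\qquad h_{i,d}=\int g_i\,\mathrm{He}_d\,\phi .$$
The gains satisfy $|h_{i,1}|\ge1/K$. We write $D=\mathrm{diag}(h_{i,1})$.

Note that $|h_{i,d}|\le\sqrt{d!}$. We measure errors by $\mathrm{dist}(U,U')=\min_\Pi\|U-U'\Pi\|_F$, where $\Pi$ ranges over signed permutation matrices.

**Definition 3.4 (Cross-cumulants).** The tensor $X_q$ has entry $\mathrm{cum}(x_{i_1},\dots,x_{i_q})$ when the indices are distinct, and zero otherwise. Its plug-in estimate from $N$ samples is $\widehat X_q$.

Cumulants are polynomials in moments. Hence, for fixed $Q$, Hoeffding's inequality gives
$$\|\widehat X_q-X_q\|_F\le Cn^{q/2}\sqrt{(\log n)/N}\qquad(q\le Q) \tag{3.1}$$
with probability at least $1-1/(2n)$.

**Definition 3.5 (Diagrams).** An *edge* on the vertex set $[q]$ is a multi-index $\nu\in\mathbb Z_{\ge0}^q$ with $|\nu|\ge2$ that is not twice a coordinate vector. Its *order* is $|\nu|$ and its *width* is the size of its support. It is *simple* if the two are equal. For $\mathbf i=(i_1,\dots,i_q)$, let
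$$\tau_\nu(\mathbf i)=\begin{cases}R_{i_li_{l'}},&|\nu|=2,\ \mathrm{supp}\,\nu=\{l,l'\},\\[2pt] \sum_r\kappa_{|\nu|,r}\prod_lA_{i_lr}^{\nu_l},&|\nu|\ge3.\end{cases}$$
A *diagram* is a sequence $\Gamma=(\nu^1,\dots,\nu^j)$ of edges whose supports form a connected hypergraph on $[q]$. For $q=1$ it may be empty. With $d_l=\sum_e\nu^e_l$, its value is
$$V_\Gamma(\mathbf i)=\frac1{j!}\prod_{l=1}^qh_{i_l,d_l}\prod_{e=1}^j\frac{\tau_{\nu^e}(\mathbf i)}{\nu^e!} \tag{3.2}$$
on tuples of distinct indices, and zero elsewhere. The set $\mathcal G_q(J)$ consists of the diagrams with fewer than $J$ edges, each of order at most $J+1$. The *leading* diagram is the empty one for $q=1$, and the single edge $(1,\dots,1)$ for $q\ge2$.

## 4 Algorithms and Theoretical Results

Both algorithms use the following subroutine, which is described in Section 5.4.

**Lemma 4.1 (Stable decomposition).** Fix $L\ge1$ and let $m\le Ln$. Let $T=\sum_{r=1}^n\lambda_ru_r^{\otimes4}$ with unit vectors $u_r\in\mathbb R^m$. Suppose that all $|\lambda_r|$ and all $n$ singular values of $U=[u_1,\dots,u_n]$ lie in $[1/L,L]$. Given any tensor $\widehat T$, a randomized polynomial-time algorithm Decompose returns $\widehat U$ such that, with probability at least $1-e^{-n}$,
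$$\mathrm{dist}(\widehat U,U)\le C\big(\|\widehat T-T\|_F+2^{-n}\big).$$
The constant and the running-time exponent depend only on $L$.

### 4.1 When the channels are unknown

Let $\mathcal P$ set to zero every tensor entry with a repeated index. For a matrix $S$ and a third-order tensor $M$, define
$$\mathcal L_S(M)=\mathcal P\,\mathrm{Sym}\big[(S_{ij}M_{jkl})_{ijkl}\big].$$

> **Algorithm 1: TreePrune**
>
> 1. Form $S$ by projecting each column of $\widehat X_2$ onto the ball of radius $K^2$.
> 2. Let $\widehat M$ minimize $\|\widehat X_4-\mathcal L_S(M)\|_F$ over $\|M\|_F\le C_1\sqrt n$, for a sufficiently large constant $C_1$.
> 3. Return $\widehat U=\mathrm{Decompose}\big(\widehat X_4-\mathcal L_S(\widehat M)\big)$.

**Theorem 4.2 (Performance of TreePrune).** Suppose Assumptions 3.1–3.3 hold, and let $U$ have columns $Da_r/\|Da_r\|$. With $N=n^4$ samples, TreePrune runs in polynomial time and, with probability at least $1-1/n$,
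$$\frac1n\,\mathrm{dist}(\widehat U,U)^2\le C\mu .$$

As in linear ICA, unknown sensor gains are absorbed into the mixing matrix. If all sensors share one unknown channel, the recovered directions are those of $A$ itself.

### 4.2 When the channels are thresholds

Now assume (1.2) with unknown $|t_i|\le K$. Then
$$h_{i,0}=1-2\Phi(t_i),\qquad h_{i,d}=2\phi(t_i)\,\mathrm{He}_{d-1}(t_i)\quad(d\ge1). \tag{4.1}$$
Given $k\ge1$, put $Q=4+\lceil3(k+1)/\alpha\rceil$ and $\mathcal Q=\{1,2,4,5,\dots,Q\}$. Let $J\ge Q$ be a sufficiently large constant.

The algorithm maintains parameters $\theta=(t,R,U,\lambda^4,\dots,\lambda^Q)$. In this setting we mark the true values by a star. They include $u_r^*=a_r/\|a_r\|$ and $\lambda_r^{q*}=\kappa_{q,r}\|a_r\|^q$. Let $\Lambda_q$ be a constant bound on $|\lambda_r^{q*}|$ implied by the assumptions. We call $\theta$ *admissible* if:

- $\|t\|_\infty\le K$ and $\|\lambda^q\|_\infty\le\Lambda_q$;
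- $R$ is symmetric with zero diagonal, entries of magnitude at most $\mu$, and row norms at most $K^2$;
- $\|U\|\le K^2$ and $|U_{ir}|\le K\mu$.

These constraints are convex, and $\theta^*$ satisfies them.

We evaluate (3.2) at $\theta$ by using (4.1) at the vertices, $R$ on edges of order two, and $\sum_r\lambda_r^{|\nu|}\prod_lU_{i_lr}^{\nu_l}$ on edges of orders $4,\dots,Q$. The *bias* $B_q(\theta)$ is the sum of these values over the non-leading diagrams of $\mathcal G_q(J)$ whose edge orders all lie in $\mathcal Q$. Write $T_q(U,\lambda)=\sum_r\lambda_ru_r^{\otimes q}$.

> **Algorithm 2: Iterative Cumulant Correction (ICC)**
>
> Start from $\theta=0$ and repeat the following $Q$ times.
>
> 1. Set $Y_1=\widehat X_1-B_1(\theta)$. For the other $q\in\mathcal Q$ and distinct indices, set
> $$Y_q(\mathbf i)=\big(\widehat X_q-B_q(\theta)\big)(\mathbf i)\Big/\prod_l2\phi(t_{i_l}).$$
> Fill the remaining entries with zero if $q=2$, and from $T_q(U,\lambda^q)$ if $q\ge4$.
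> 2. Let $t_i^+\in[-K,K]$ minimize $|1-2\Phi(t_i^+)-Y_1(i)|$.
> 3. Obtain $R^+$ and $U^+$ by Frobenius projection of $Y_2$ and $\mathrm{Decompose}(Y_4)$ onto their admissible sets.
> 4. For $q\ge4$, let $\lambda^{q+}$ minimize $\|Y_q-T_q(U^+,\lambda)\|_F$ over $\|\lambda\|_\infty\le\Lambda_q$. Set $\theta=\theta^+$.
>
> Finally, let $\ell\in[K^{-2},K^2]^n$ minimize $\|I+R-T_2(U,\ell)\|_F$. Return $\widehat A=U\,\mathrm{diag}(\sqrt\ell)$.

**Theorem 4.3 (Performance of ICC).** Suppose Assumptions 3.1 and 3.2 hold, $\mathbb Es_r^3=0$ for all $r$, and the observations follow (1.2) with $|t_i|\le K$. Fix $k\ge1$. With $N=n^{2Q}$ samples and probability at least $1-1/n$,
$$\mathrm{dist}(\widehat A,A)\le n^{-k}.$$
The running time is at most $n^{C_0k}$, where $C_0$ depends only on $K$ and $\alpha$.

The theorem also covers $x_i=g_i(z_i)$ with unknown nondecreasing $g_i$, provided we have a level that $x_i$ exceeds with probability in $[K^{-2},1-K^{-2}]$. Comparing $x_i$ with this level produces (1.2) almost surely, and Chebyshev's inequality gives $|t_i|\le K$.

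### 4.3 The limits of identifiability

By Theorem 4.3, two models in its class with the same output law have mixing matrices within $2n^{-k}$ of each other. This cannot be improved to equality.

**Theorem 4.4 (Failure of exact identification).** Let $n\ge2$. For almost every orthogonal $n\times n$ matrix $A$, there are symmetric sources $s$ and a neighborhood of $A$ with the following property. For every $A'$ in the neighborhood, there are symmetric sources $s'$ such that $\mathrm{sign}(A's')$ and $\mathrm{sign}(As)$ have the same law. Both $s$ and $s'$ satisfy Assumption 3.1 with $K=4$.

For large $n$, a Haar matrix and all sufficiently close matrices with unit rows satisfy Assumption 3.2 with high probability. The ambiguity therefore occurs within the class of Theorem 4.3.

## 5 Proofs

### 5.1 Cumulants of the observations

**Lemma 5.1 (Expansion).** Fix $q$ and $b>0$. For every sufficiently large constant $J$,
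$$\Big\|X_q-\sum_{\Gamma\in\mathcal G_q(J)}V_\Gamma\Big\|_F\le n^{-b}.$$

*Proof.* Fix distinct $i_1,\dots,i_q$ and write $y=(z_{i_l})_l=\sum_rs_rv_r$. Then $\|v_r\|\le\sqrt q\,\mu$ and $\sum_rv_rv_r^T=I+O(\mu)$. The characteristic function of $y$ is $f(\xi)=\prod_rf_r(\langle v_r,\xi\rangle)$, where $f_r$ is that of $s_r$. Each $\tau_\nu(\mathbf i)$ is a cumulant of $y$. It is $O(\mu)$ by Assumption 3.2 and Cauchy–Schwarz.

*High frequencies.* First,
$$|f_r(u)|\le e^{-c\min(u^2,1)}.$$
To see this, let $W$ be the difference of two independent copies of $s_r$, so that $1-|f_r(u)|^2=2\mathbb E\sin^2(uW/2)$. The density of $W$ is at most $K$, and $\mathbb P(|W|\le2)\ge1/2$. The set $\{|w|\le2:|\sin(uw/2)|<c'\min(|u|,1)\}$ has length $O(c')$. For small $c'$ it has probability at most $1/4$, which gives the bound.

Applying Cauchy–Binet twice, we find two disjoint sets of $q$ vectors $v_r$, each with determinant at least $n^{-C}$ in magnitude. Since $\int|f_r|^2\le2\pi K$, Cauchy–Schwarz and a change of variables show that the product of these $2q$ factors has $L^1$ norm at most $n^C$. The remaining vectors satisfy $\sum v_rv_r^T\succeq I/2$, so the product of their factors is at most $e^{-c\min(\|\xi\|^2,\mu^{-2})}$ in magnitude. Hence
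$$\int_{\|\xi\|>\log n}|f|\le n^Ce^{-c\log^2n}.$$

*Low frequencies.* Let $P(\xi)=\sum_\nu\tau_\nu(\mathbf i)\xi^\nu/\nu!$, summed over edges of order at most $J+1$. For $\|\xi\|\le\log n$, Taylor expansion of each $\log f_r$ gives
$$\log f(\xi)=-\|\xi\|^2/2+P(\mathrm i\xi)+O(\mu^J\|\xi\|^{J+2}).$$
Since $|P(\mathrm i\xi)|\le C\mu\log^{J+1}n$, it follows that
$$f(\xi)=e^{-\|\xi\|^2/2}\Big(\sum_{j<J}\frac{P(\mathrm i\xi)^j}{j!}+O(\mu^{J-1})\Big).$$

By Fourier inversion, the density of $y$ is uniformly within $C\mu^{J-1}$ of $\sum_{j<J}P(-\partial)^j\phi^{\otimes q}/j!$. Each moment of $y$ is bounded, so both functions have $L^1$ mass $O(\mu^J)$ outside the ball of radius $1/\mu$. Their $L^1$ distance is therefore $O(\mu^{J-1-q})$.

*From moments to cumulants.* For $F\subseteq[q]$, conditional independence gives $\mathbb E\prod_{l\in F}x_{i_l}=\mathbb E\prod_{l\in F}g_{i_l}(y_l)$. Recall that $(-\partial)^d\phi=\mathrm{He}_d\phi$. Up to $O(\mu^{J-1-q})$, this moment is thus the sum of (3.2) on the vertex set $F$, over all sequences of fewer than $J$ edges, connected or not.

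Regard the untruncated sums as formal power series graded by the number of edges. Splitting a sequence into connected components writes each moment series as a sum, over partitions of $F$, of products of connected series. The factor $1/j!$ accounts for the interleavings of the components. This is the moment–cumulant relation, so the cumulant series is the connected series. Truncation changes the result only by finitely many terms with at least $J$ edges, each of size $O(\mu^J)$.

The total Frobenius error is $O(m^{q/2}\mu^{J-1-q})$, which is at most $n^{-b}$ for large $J$. ∎

We next bound individual edges. If $Y$ has columns $y_r$ and the $Z_r$ are tensors, flattening shows that
$$\Big\|\sum_ry_r\otimes Z_r\Big\|_F\le\|Y\|\Big(\sum_r\|Z_r\|_F^2\Big)^{1/2}. \tag{5.1}$$
When $Y$ has full column rank, the reverse inequality holds with $\sigma_{\min}(Y)$ in place of $\|Y\|$.

Call $(U,\lambda)$ *bounded* if $\|U\|\le C$, $|U_{ir}|\le C\mu$ and $\|\lambda\|_\infty\le C$. For an edge $\nu$ of order $o\ge3$ and width $p$, put
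$$\tau_\nu(U,\lambda)=\sum_r\lambda_r\bigotimes_{l\in\mathrm{supp}\,\nu}u_r^{\circ\nu_l},\qquad \sigma=\begin{cases}0,&o=p,\\ \max(1,\,o-p-1),&o>p.\end{cases}$$

**Lemma 5.2 (Edges).** For bounded pairs, the following hold.

(a) Fixing at least one index of $\tau_\nu$ leaves a tensor of Frobenius norm at most $C$. The bound is $C\mu$ if at least two indices, or all indices, are fixed.

(b) $\|\tau_\nu\|_F\le C\mu^\sigma\sqrt n$.

(c) If $o\ge4$, then $\|\tau_\nu(U,\lambda)-\tau_\nu(U',\lambda')\|_F\le C\mu^\sigma\big(\|U-U'\|_F+\|\lambda-\lambda'\|\big)$.

Parts (a) and (b), with $\sigma=0$, also hold for edges of order two with admissible $R$.

*Proof.* The last statement is immediate. The rows and columns of $U^{\circ d}$ have norm at most $C\mu^{d-1}$. For $d\ge2$, its absolute row and column sums are at most $C\mu^{d-2}$, and hence so is its spectral norm. By Cauchy–Schwarz, every entry of $\tau_\nu$ is $O(\mu^{o-2})$.

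This proves (a) when all indices are fixed. Otherwise, absorb the fixed factors into $\lambda$. The resulting vector has norm at most $C$, or $C\mu$ if two indices are fixed. Now apply (5.1) in a free mode.

For $p=1$, part (b) follows from the entrywise bound. For (c), changing $\lambda$ costs $\|U^{\circ o}\|\,\|\lambda-\lambda'\|$. Changing $U$ moves entry $i$ by at most $C\mu^{o-2}$ times the norm of row $i$ of $U-U'$.

For $p\ge2$, take a tensor with factor matrices $Y_l$ and coefficients $\lambda$. For any two modes $l\ne l'$, (5.1) bounds its norm by
$$\|Y_{l'}\|\cdot\|Y_l\,\mathrm{diag}(\lambda)\|_F\cdot\prod_{j\ne l,l'}(\text{largest column norm of }Y_j).$$
In (b), the middle factor is at most $C\mu^{\nu_l-1}\sqrt n$. In (c), we change $\lambda$ and then one mode $l$ at a time. The middle factor is then at most $C\mu^{\nu_l-1}$ times $\|\lambda-\lambda'\|$ or $\|U-U'\|_F$.

The total power of $\mu$ is $o-p$ if $\nu_{l'}=1$, and $o-p-1$ otherwise. This is at least $\sigma$ unless $o-p=1$ and $l'$ is the unique mode of multiplicity two. In (b), we avoid that case by taking $l$ to be this mode. In (c), $o\ge4$ forces $p\ge3$, so we can choose $l'\ne l$ of multiplicity one. ∎

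**Lemma 5.3 (Gluing).** Place a vector with bounded entries at each vertex of a diagram, and a tensor satisfying Lemma 5.2(a) on each edge. Replace one of these factors by an arbitrary tensor $Z$. Then the product has Frobenius norm at most $C\|Z\|_F$.

List the other edges so that each meets the union of the support of $Z$ and the earlier edges. If one of them meets this union in at least two vertices, or is contained in it, the bound improves to $C\mu\|Z\|_F$.

*Proof.* Such a list exists by connectedness. In the squared norm, sum over the new indices of each edge, starting from the last edge. By Lemma 5.2(a), each edge contributes at most $C^2$, or $C^2\mu^2$ in the stated cases. Restricting to distinct indices only decreases the norm. ∎

### 5.2 Analysis of TreePrune

*Proof of Theorem 4.2.* Put $b_r=Da_r$, $T=\sum_r\kappa_{4,r}b_r^{\otimes4}$ and $S^*=DRD$.

**Negligible diagrams.** Let $q\in\{2,4\}$. A diagram containing a non-simple edge has norm at most $C\mu\sqrt n$, by Lemma 5.3 with that edge as $Z$. If all edges are simple, the same bound holds unless each listed edge meets its predecessors in exactly one vertex. Call the remaining diagrams *trees*.

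For $q=2$, the only tree is the leading diagram, with value $S^*$. Its columns have norm at most $K^2$. Lemma 5.1 and (3.1) therefore give
$$\|S-S^*\|_F\le C\mu\sqrt n. \tag{5.2}$$

For $q=4$, the leading diagram has value $\mathcal PT$. The entries with a repeated index are covered by six tensors of multiplicities $(2,1,1)$. By Lemma 5.2(b),
$$\|T-\mathcal PT\|_F\le C\mu\sqrt n. \tag{5.3}$$

**The tree component.** Every other tree has three edges of width two, or one edge of width three and one of width two. Either way, it has a vertex of degree one lying in an edge of width two. After permuting modes, its value on distinct indices is $S^*_{ij}M_{jkl}$. Here $M$ is the product of the remaining factors, divided by $h_{j,1}$.

The remaining edges connect the other three vertices. Lemma 5.3, with $Z$ supported on one coordinate, gives $\|M_{j\cdot\cdot}\|_F\le C$ for every $j$.

The sum of the non-leading trees is a symmetric tensor. It therefore equals $\mathcal L_{S^*}(M^*)$ for some $M^*$ with $\max_j\|M^*_{j\cdot\cdot}\|_F\le C$. In particular, $M^*$ is feasible in Step 2. By (5.2) and this slice bound, replacing $S^*$ by $S$ costs at most $C\mu\sqrt n$. Thus
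$$\widehat X_4=T+\mathcal L_S(M^*)+Z,\qquad\|Z\|_F\le C\mu\sqrt n. \tag{5.4}$$

**Incoherence.** For a vector $y$ and a coordinate vector $e_j$, (5.1) gives
$$\|T(y,e_j)\|_F=\Big\|\sum_r\kappa_{4,r}\langle b_r,y\rangle(b_r)_j\,b_rb_r^T\Big\|_F\le C\mu\|y\|.$$
Take $y$ to be column $j$ of $S$ and apply Cauchy–Schwarz over $j$. The tensor $(S_{ij}M_{jkl})$ has norm at most $K^2\|M\|_F$, so (5.3) accounts for the operator $\mathcal P$. We obtain, for every $M$,
$$|\langle T,\mathcal L_S(M)\rangle|\le C\mu\sqrt n\,\|M\|_F,\qquad\|\mathcal L_S(M)\|_F\le K^2\|M\|_F. \tag{5.5}$$

**Conclusion.** Let $H=\mathcal L_S(\widehat M-M^*)$. The optimality condition in Step 2, together with (5.4) and (5.5), yields
$$\|H\|_F^2\le\langle T+Z,H\rangle\le C\mu\sqrt n\,\|\widehat M-M^*\|_F\le C\mu n.$$
The input to Decompose is $T+Z-H$, which is within $C\sqrt{\mu n}$ of $T$. The singular values of $DA$ and the numbers $|\kappa_{4,r}|\,\|b_r\|^4$ are bounded above and below by positive constants. Lemma 4.1 finishes the proof. ∎

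### 5.3 Analysis of ICC

*Proof of Theorem 4.3.* Put $\omega=\mu^{1/3}$ and $\beta=\sqrt n\,\omega^Q$. For admissible $\theta$, define
$$\delta_1=\|t-t^*\|,\qquad\delta_2=\|R-R^*\|_F,\qquad\delta_q=\|U-U^*\|_F+\|\lambda^q-\lambda^{q*}\|\quad(q\ge4).$$
Let $\Delta=\max_{q\in\mathcal Q}\omega^q\delta_q$, minimized over signed permutations of the true sources. These permutations do not change any true edge tensor. We will show that one round gives
$$\Delta^+\le C(\omega\Delta+\beta). \tag{5.6}$$

For a non-simple edge we have $o-p+1\le\sigma+2\le3\sigma$, and so
$$\mu^\sigma\le\omega^{o-p+1}. \tag{5.7}$$

**Step 1: omitted terms.** Edges of order three vanish because the sources have zero skewness. An edge of order $o>Q\ge q$ is not simple. By Lemmas 5.2(b) and 5.3 and (5.7), a diagram containing it has norm at most $C\sqrt n\,\omega^{Q+2-q}$.

The error in Lemma 5.1 is at most $\beta$ for large $J$. So is the sampling error (3.1), since $N=n^{2Q}$ and $\omega\ge n^{-1/6}$. Hence
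$$\omega^q\big\|\widehat X_q-V_{\rm lead}(\theta^*)-B_q(\theta^*)\big\|_F\le C\beta. \tag{5.8}$$

**Step 2: stability of the bias.** We claim that
$$\omega^q\|B_q(\theta)-B_q(\theta^*)\|_F\le C\omega\Delta. \tag{5.9}$$
In each diagram, change one factor at a time, and apply Lemma 5.3 with the difference as $Z$. There are four cases.

- *A vertex factor changes.* The functions (4.1) are Lipschitz on $[-K,K]$, so the cost is $C\delta_1$. This suffices for $q\ge2$. For $q=1$, a non-leading diagram has an edge contained in that vertex, so the cost is $C\mu\delta_1$.
- *An edge of order $o<q$ changes.* The cost is $C\delta_o$, and $\omega^q\delta_o\le\omega\Delta$.
- *A non-simple edge of order $o\ge q$ changes.* Then $o\ge4$, so Lemma 5.2(c) applies. By (5.7) and $p\le q$, the cost is at most $C\omega^{o-q+1}\delta_o$.
- *A simple edge of order $q$ changes.* This edge covers all vertices. The diagram is not leading, so it has another edge, and the cost is $C\mu\delta_q$.

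After multiplication by $\omega^q$, each cost is at most $C\omega\Delta$. This proves (5.9).

**Step 3: the corrected tensors.** Let
$$Y_1^*=(1-2\Phi(t_i^*))_i,\qquad Y_2^*=R^*,\qquad Y_q^*=T_q(U^*,\lambda^{q*})\quad(q\ge4).$$
For $q=1$, the true leading diagram equals $Y_1^*$. For $q\ge2$, it equals $Y_q^*(\mathbf i)\prod_l2\phi(t^*_{i_l})$ on distinct indices. The gains are bounded below, and using $t$ in place of $t^*$ costs $C\delta_1$ by Lemma 5.3.

On repeated indices, $Y_2$ is exact. For $q\ge4$, the error on repeated indices is at most $C\mu\delta_q$, by Lemma 5.2(c) with multiplicities $(2,1,\dots,1)$. Together with (5.8) and (5.9), this gives
$$\omega^q\|Y_q-Y_q^*\|_F\le C(\omega\Delta+\beta)\qquad(q\in\mathcal Q). \tag{5.10}$$

**Step 4: the new parameters.** The derivative of $\Phi$ is bounded below on $[-K,K]$, and convex projections are nonexpansive. Hence $\delta_q^+\le C\|Y_q-Y_q^*\|_F$ for $q=1,2$.

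The admissible set for $U$ is invariant under signed permutations of columns. After relabeling the true sources, Lemma 4.1 therefore gives
$$\|U^+-U^*\|_F\le C\big(\|Y_4-Y_4^*\|_F+2^{-n}\big).$$

For bounded $\lambda$, (5.1) gives $\|T_q(U^+,\lambda)-T_q(U^*,\lambda)\|_F\le C\|U^+-U^*\|_F$. We use this at $\lambda^{q+}$ and $\lambda^{q*}$, along with the optimality of $\lambda^{q+}$ and the reverse form of (5.1):
$$c\|\lambda^{q+}-\lambda^{q*}\|\le\|T_q(U^*,\lambda^{q+})-Y_q^*\|_F\le2\|Y_q-Y_q^*\|_F+C\|U^+-U^*\|_F. \tag{5.11}$$
Since $\omega^q\le\omega^4$ for $q\ge4$, these bounds and (5.10) prove (5.6).

**Step 5: convergence.** The starting point is admissible and has $\Delta\le C\sqrt n$. After $Q$ rounds, (5.6) gives $\Delta\le C\beta$. Therefore
$$\delta_2+\delta_4\le C\sqrt n\,\omega^{Q-4}\le Cn^{-k-1/2}.$$
The argument for (5.11), applied to $I+R^*=\sum_r\|a_r\|^2u_r^*u_r^{*T}$, gives the same bound for the error in $\ell$. The square root is Lipschitz on $[K^{-2},K^2]$, so $\mathrm{dist}(\widehat A,A)\le Cn^{-k-1/2}\le n^{-k}$.

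The failure probability is at most $1/(2n)+Qe^{-n}$. The numbers of rounds and diagrams are constant, and all tensors have size $n^{O(Q)}$. This gives the running time. ∎

### 5.4 Analysis of Decompose

Let $\eta>0$ be a sufficiently small constant depending on $L$, and put $c_0=1/(4L)$. The algorithm has four steps.

1. **Clip.** Replace $\widehat T$ by its projection onto the convex set of symmetric tensors whose $m\times m^3$ flattening has spectral norm at most $L^3$.

2. **Generate.** For polynomially many independent standard Gaussian matrices $G$, compute a unit eigenvector of $\widehat T[G]=\sum_{ij}G_{ij}\widehat T_{ij\cdot\cdot}$ for its eigenvalue of largest magnitude.

3. **Refine.** Update each candidate $v$ a total of $2n$ times by $v\leftarrow(v+h)/\|v+h\|$, where $(w,h)$ minimizes
$$\|\widehat T(w)-v^{\otimes3}-3\,\mathrm{Sym}(h\otimes v\otimes v)\|_F\quad\text{over }\|w\|\le2L^2,\ h\perp v.$$

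4. **Select.** Let $\mathrm{res}(v)=\min_{\|w\|\le2L^2}\|\widehat T(w)-v^{\otimes3}\|_F$, and discard candidates with $\mathrm{res}(v)>\sqrt\eta$. A remaining candidate $v$ *survives* if it has the least residual among those within $c_0$ of $\pm v$, with ties broken by a fixed order. Scan the survivors, and *keep* each one at distance at least $c_0$ from the span of those already kept. Delete or add arbitrary unit vectors to return exactly $n$.

*Proof of Lemma 4.1.* The tensor $T$ belongs to the set in Step 1, so clipping does not increase the error. After clipping, let $E=\widehat T-T$ and $\delta=\|E\|_F+2^{-n}$. Until the counting step below, constants do not depend on $\eta$ unless indicated.

Let $w_r$ be $\lambda_r^{-1}$ times row $r$ of the pseudoinverse $U^\dagger$. Then $T(w_r)=u_r^{\otimes3}$ and $1/L\le\|w_r\|\le L^2$. Define
$$\varepsilon_r=\|E(u_r)\|_F+\|E(w_r)\|_F+4^{-n}.$$
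The matrices with columns $u_r$ and $w_r$ have bounded spectral norm, so $\sum_r\varepsilon_r^2\le C\delta^2$. Call $r$ *good* if $\varepsilon_r\le\eta$, and *bad* otherwise.

**Two geometric facts.** Let $\mathcal S=\mathrm{span}\{u_ru_r^T\}$, and let $d(\cdot,\cdot)$ denote Euclidean distance to a subspace. For any vector $y$ and any unit vector $v$,
$$d(y,\mathbb Ru_r)\le L\,d(yu_r^T+u_ry^T,\mathcal S), \tag{5.12}$$
$$\min_{r,\pm}\|v\pm u_r\|\le C\,d(vv^T,\mathcal S). \tag{5.13}$$

For (5.12), multiply on the right by $\lambda_rw_r$. This maps $\mathcal S$ into $\mathbb Ru_r$, and maps $yu_r^T+u_ry^T$ into $y+\mathbb Ru_r$.

For (5.13), we may assume that $\varepsilon=d(vv^T,\mathcal S)$ is small. The part of $v$ outside the range of $U$ has norm at most $\varepsilon$, so $\xi=U^\dagger v$ has norm at least $1/(2L)$. The off-diagonal part of $\xi\xi^T$ has Frobenius norm at most $L^2\varepsilon$. Its squared norm is at least $\|\xi\|^2(\|\xi\|^2-\max_r\xi_r^2)$. Thus $\xi$ is within $C\varepsilon$ of a coordinate axis, which proves (5.13).

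**Generation.** Fix a good $r$ and put $f=w_r/\|w_r\|$. Write $G=\zeta ff^T+G'$, where $\zeta$ is standard normal and independent of $G'$.

For symmetric $m\times m$ matrices $H_j$ and independent standard normal $\zeta_j$, the Gaussian series inequality [18] states that
$$\mathbb E\Big\|\sum_j\zeta_jH_j\Big\|\le\Big(2\log(2m)\,\Big\|\sum_jH_j^2\Big\|\Big)^{1/2}.$$
With Step 1 and Jensen's inequality, it gives $\mathbb E\|\widehat T[G']\|\le\mathbb E\|\widehat T[G]\|\le C\sqrt{\log n}$.

So with probability at least $n^{-C(\eta)}$, we have both $\zeta\ge\eta^{-1}\sqrt{\log n}$ and $\|\widehat T[G']\|\le C\sqrt{\log n}$. On this event,
$$\big\|\zeta^{-1}\widehat T[G]-\lambda_r^{-1}\|w_r\|^{-2}u_ru_r^T\big\|\le C\eta,$$
and the computed eigenvector is within $C\eta$ of $\pm u_r$. After $n^{C(\eta)+2}$ trials, this occurs for every good $r$ with probability at least $1-e^{-n}$.

**Refinement.** Suppose $\rho=\|v-u_r\|$ is small. The case of $-u_r$ is symmetric. The pair
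$$h^*=\frac{u_r}{\langle u_r,v\rangle}-v,\qquad w^*=\frac{w_r}{\langle u_r,v\rangle^3}$$
is feasible and has objective value at most $C(\varepsilon_r+\rho^2)$. For the minimizer $(w,h)$, put $y=h-h^*$. Then
$$\|\widehat T(w-w^*)-3\,\mathrm{Sym}(y\otimes v\otimes v)\|_F\le C(\varepsilon_r+\rho^2).$$

Contract with $u_r$. We have $T(w-w^*,u_r)\in\mathcal S$, $\|E(w-w^*,u_r)\|_F\le C\varepsilon_r$ and $|\langle y,u_r\rangle|\le\rho\|y\|$. Hence
$$d(yu_r^T+u_ry^T,\mathcal S)\le C(\varepsilon_r+\rho^2+\rho\|y\|).$$
By (5.12), $\|y\|\le C(\varepsilon_r+\rho^2)$, and the new error satisfies $\rho^+\le2\|y\|$.

Starting from $\rho\le C\eta$, we therefore have $\rho^+\le\rho/2+C\varepsilon_r$ at every update. So each good $r$ has a refined candidate within $C\varepsilon_r$ of $\pm u_r$. Its residual is at most $C\varepsilon_r\le\sqrt\eta$.

**Survivors.** Contracting the definition of the residual with a unit vector $y$ gives
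$$|\langle v,y\rangle|\;d(vv^T,\mathcal S)\le\mathrm{res}(v)+2L^2\|E(y)\|_F. \tag{5.14}$$

Let $r$ be good, and let $v$ be an undiscarded candidate within $2c_0$ of $\pm u_r$. The $2n$ vectors $\pm u_j$ are $4c_0$-separated. By (5.13) and (5.14) with $y=u_r$, the candidate is in fact within $C(\mathrm{res}(v)+\varepsilon_r)\le C\sqrt\eta$ of $\pm u_r$. These candidates thus form an isolated cluster. Exactly one of them survives, namely one of least residual. Call it $v_r$. It lies within $C\varepsilon_r$ of $\pm u_r$.

Let $F\subseteq\mathbb R^m$ be spanned by the left singular vectors of the flattening of $E$ with singular values above $\sqrt\eta$. Then $\dim F\le\delta^2/\eta$. Suppose a survivor $v$ has $d(v,F)>\eta^{1/4}$. In (5.14), take $y$ to be its normalized projection onto $F^\perp$. By (5.13), $v$ is within $C\eta^{1/4}$ of some $\pm u_r$.

Consequently, each survivor other than the $v_r$ is either near $\pm u_r$ for a bad $r$, or within $\eta^{1/4}$ of $F$.

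**Counting.** From here on, constants may depend on $\eta$. There are at most $C\delta^2$ bad indices, and at most one survivor is near each.

Apply Gram–Schmidt to the kept vectors in order. If a kept vector is within $\eta^{1/4}$ of $F$, its Gram–Schmidt unit vector has a projection onto $F$ of norm at least $c_0-\eta^{1/4}\ge c_0/2$. The squared norms of these projections sum to at most $\dim F$. So at most $C\delta^2$ kept vectors are not of the form $v_r$.

Let $H$ be the span of the kept vectors. Let $n_g$ be the number of good indices, and let $n_0$ be the number of them whose $v_r$ was not kept. Then $\dim H\le n_g-n_0+C\delta^2$. For good $r$, the distance $d(u_r,H)$ is at most $C\varepsilon_r$ if $v_r$ was kept, and at most $c_0+C\varepsilon_r$ otherwise. The Eckart–Young theorem, applied to the good columns of $U$, gives
$$L^{-2}(n_0-C\delta^2)\le\sum_{r\text{ good}}d(u_r,H)^2\le2c_0^2n_0+C\delta^2.$$
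Since $2c_0^2=L^{-2}/8$, we obtain $n_0\le C\delta^2$.

The final adjustment to $n$ vectors changes at most $C\delta^2$ of them. Thus all but $C\delta^2$ output columns are distinct vectors $v_r$, with total squared error at most $C\sum_r\varepsilon_r^2\le C\delta^2$. Each other column contributes at most $4$. ∎

### 5.5 Analysis of identifiability

*Proof of Theorem 4.4.* For almost every orthogonal $A$, the $2^n$ sums $\sum_{i\in S}A_{i1}^2$ are distinct. Fix such an $A$. Let $p_\gamma=(1-\gamma)\phi+\gamma p_{\rm u}$, where $p_{\rm u}$ is the uniform density on $[-\sqrt3,\sqrt3]$.

Give $s_2,\dots,s_n$ the density $p_\gamma$. For each $S\subseteq[n]$ of even size, define
$$f_S^{\gamma,A'}(y)=\mathbb E\Big[\prod_{i\in S}\mathrm{sign}\big((A's)_i\big)\;\Big|\;s_1=y\Big].$$
These functions are even and bounded by one, and $f_\emptyset=1$. Append the function $y^2$, and denote the whole family by $(f_j^{\gamma,A'})_j$.

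**The functions $f_j^{0,A}$ are linearly independent.** A linear relation cannot involve $y^2$, because the other functions are bounded. Integrate a relation against the $N(u,1)$ density. Since $A$ is orthogonal, $As$ then has independent $N(uA_{i1},1)$ coordinates. We obtain
$$\sum_Sc_S\prod_{i\in S}\big(2\Phi(uA_{i1})-1\big)=0\qquad\text{for all }u.$$
An invertible affine change in each variable makes this a multilinear polynomial in the quantities $\Phi(-u|A_{i1}|)$. As $u\to\infty$, the logarithm of the monomial indexed by $S$ is $-\tfrac12u^2\big(\sum_{i\in S}A_{i1}^2+o(1)\big)$. These rates are distinct, so all coefficients vanish.

**Adjusting one source.** Let $\psi_l(y)=\phi(y)f_l^{0,A}(y)/(1+y^2)$, and put
$$H_{jl}(\gamma,A')=\int f_j^{\gamma,A'}\psi_l .$$
The matrix $H(0,A)$ is a nonsingular Gram matrix. The determinant of $H(\gamma,A)$ is a polynomial in $\gamma$, so it is nonzero for some $\gamma\in[1/3,1/2]$. Fix this $\gamma$, and give $s_1$ the density $p_\gamma$ as well.

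By dominated convergence, $H(\gamma,A')$ and $\int f_j^{\gamma,A'}p_\gamma$ are continuous in $A'$ at $A$. For $A'$ near $A$, we can therefore solve
$$\sum_lH_{jl}(\gamma,A')\,c_l=\int\big(f_j^{\gamma,A}-f_j^{\gamma,A'}\big)p_\gamma\qquad\text{for all }j,$$
and the solution $c$ tends to zero as $A'\to A$.

Put $p'=p_\gamma+\sum_lc_l\psi_l$. This function is even. It is nonnegative for small $c$, since $|\psi_l|\le\phi\le2p_\gamma$. The equations for $1$ and $y^2$ make it a density of variance one.

Let $s'_1$ have density $p'$, and leave the other sources unchanged. The remaining equations say that $\mathrm{sign}(A's')$ and $\mathrm{sign}(As)$ have the same even multilinear moments. Their odd moments vanish by symmetry, so their laws agree.

Finally, $p_\gamma$ has fourth cumulant $-6\gamma/5$ and satisfies the inequalities of Assumption 3.1 strictly with $K=4$. Hence so does $p'$ for small $c$. ∎

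## 6 Conclusion

In high dimensions, non-Gaussianity survives lossy sensors well enough for ICA to be performed in polynomial time. Unknown channels with nonzero gain allow vanishing average error. One-bit sensors allow every inverse-polynomial accuracy, although they do not allow exact identification.

Our guarantees are asymptotic in $n$, and we have not optimized the polynomial exponents. They do not cover coherent or ill-conditioned mixing, or channels with zero gain such as $|z_i|$. Theorem 4.3 needs zero skewness because Lemma 5.2(c) does not extend to multiplicities $(2,1)$. Whether the same accuracy is possible for skewed sources, or for arbitrary channels, remains open.
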